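# EXACT WORST-CASE ASYMPTOTICS FOR EMPIRICAL PROCESSES OF SLOWLY MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (1994) proved that the empirical measure of a stationary sequence with β-mixing coefficients $O(k^{-r})$, $0<r\le1$, converges uniformly over a bounded V-C class at the rate $n^{-s/(1+s)}$ for every $s<r$. We determine the worst case exactly, for a given marginal law, a given mixing constant and a bounded countable V-C class. For $r<1$, the error multiplied by $n^{r/(1+r)}$ is approximated by compound Poisson laws whose intensities obey an explicit family of inequalities, and every such law occurs along a subsequence for some mixing sequence. This yields a variational formula for the best constant in the mean error. For $r=1$ the rate is $\sqrt{(\log n)/n}$ and the best constant is a Gaussian supremum. The best constants for moderate deviations and for moments of order greater than $1+r$ are found in closed form.

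## 1. Introduction

Let $P_n$ be the empirical measure of a stationary sequence with marginal law $P$, and let $\|P_n-P\|$ be its largest error over a bounded class of functions. When the β-mixing coefficients decay fast enough, uniform central limit theorems hold under entropy conditions; see Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Rio (1998). When they are only $O(k^{-r})$ with $0<r\le1$, the usual central limit theorem may fail. For this range Yu [(1994), Theorem 3.1 and Corollary 3.2] showed that $\|P_n-P\|=o_{\mathbf P}(n^{-s/(1+s)})$ for every $s<r$, if the class has algebraic covering numbers.

In this paper we find the exact asymptotic worst case. Put $p=1+r$, fix $P$ and a bounded countable V-C class, and consider all sequences with $\beta_k\le 2ck^{-r}$. For $r<1$ we describe the laws that $n^{r/p}(P_n-P)$ can approach. They are governed by intensities $\nu$ of clusters of scaled length $t$, and the mixing condition imposes precisely the constraint

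$$\int(t-u)_+\,d\nu\le cu^{-r}\qquad\text{for all }u>0 .$$

The best constant in the mean error follows. For $r=1$ we identify the best constant in front of $\sqrt{(\log n)/n}$; for the Kolmogorov statistic of a continuous distribution it is $\sqrt{\pi c/2}$. For tails and higher moments the best constants are explicit. For example, when $r<1$ the largest possible value of $\limsup n^rE\|P_n-P\|^2$ is

$$\frac{2cM^2}{(1-r)(2-r)},$$

where $M$ is the essential supremum of the centered functions. The upper bounds for tails and moments also hold for every bounded countable class satisfying the covering condition of Yu's corollary.

Earlier work in this range gives either orders of magnitude or limit theorems for particular models. Deb and Mukherjee (2024) obtained the order $n^{-r/p}$ for $r<1$ under a condition on bracketing in the supremum norm, with an unspecified constant. For one function, the orders of tails and moments are given by the Fuk–Nagaev inequality in Rio [(2017), Chapter 6] and by Gouëzel and Melbourne (2014) and Dedecker, Gouëzel and Merlevède (2018); the last paper has examples showing that its orders are sharp. Dedecker, Dehling and Taqqu (2015) found stable and Gaussian limits, in $L^2$, for the empirical distribution function of intermittent maps. It is classical that subsequential limits of strongly mixing sums are infinitely divisible; see the account in Bradley and Jurek (2013). To our knowledge, neither the set of limit laws compatible with a given mixing constant nor the best constants below have been determined before, even for one function.

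The main device is to trim each block of observations from both ends until only a short *core* remains. The length of the core is controlled by the α-mixing coefficients with constant one. This adapts the stopping argument of Hoffmann-Jørgensen (1974). We also use Yu's independent blocks, Goldstein's coupling, which Rio (1998) applied to empirical processes, and an Ottaviani inequality of the kind found in Bücher (2015) and Dedecker, Kroll, Merlevède and Wendler (2026). The extremal sequences are variants of the infinite source Poisson model [see Mikosch, Resnick, Rootzén and Stegeman (2002)], superposed at widely separated scales as in Doeblin's construction of universal laws.

Section 2 collects definitions and standard tools. Section 3 states the results and Section 4 proves them. Measurability is discussed in the Appendix.

## 2. Preliminaries

Let $\underline X=(X_i)_{i\in\mathbb Z}$ be strictly stationary, with values in a standard Borel space $\mathcal X$ and marginal law $P$. Throughout, $\mathbf F$ is a countable, uniformly bounded class of measurable functions. Write $\|z\|=\sup_{f\in\mathbf F}|z(f)|$ and

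$$\psi(x)=\delta_x-P,\qquad S_I=\sum_{i\in I}\psi(X_i),\qquad S_n=S_{[1,n]}=n(P_n-P).$$

Let $M$ be the $P$-essential supremum of $\|\psi\|$, and assume $M>0$. After deleting a null set, $\|\psi\|\le M$ everywhere. We fix $0<r\le1$ and $c>0$, and put $p=1+r$. The letter $C$ denotes constants that may change from line to line.

**2.1 DEFINITION.** The coefficient $\alpha_k$ is the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$. The coefficient $\beta_k$ is the total variation distance, taken as a supremum over events, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We write $\mathcal M$ for the set of sequences with marginal law $P$ such that $\beta_k=O(k^{-r})$ and

$$\limsup_{k\to\infty}k^r\alpha_k\le c. \tag{2.1}$$

We write $\mathcal M_0$ for the set of those with marginal law $P$ and $\beta_k\le2ck^{-r}$ for all $k\ge1$.

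Since $2\alpha_k\le\beta_k$, we have $\mathcal M_0\subset\mathcal M$. Every sequence with $\beta_k=O(k^{-r})$ belongs to $\mathcal M$ for some $c$. Upper bounds will be proved on the larger set and lower bounds on the smaller one.

The following couplings are due to Berbee (1979) and Goldstein (1979); see Rio [(2017), Chapter 5].

**2.2 LEMMA.** *On an enlarged probability space the following hold.*

(i) *Given blocks of observations at mutual distances at least $k$, there are independent blocks with the same individual laws, each equal to the original block with probability at least $1-\beta_k$.*

(ii) *There is a copy $(X_i^*)_{i\ge1}$ of $(X_i)_{i\ge1}$, independent of $(X_i)_{i\le0}$, such that $\mathbf P(X_i\ne X_i^*)\le\beta_i$ for every $i\ge1$.*

Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs, independent of everything else. For independent bounded $Y_j$ we use the symmetrization inequality $E\|\sum(Y_j-EY_j)\|\le2E\|\sum\epsilon_jY_j\|$. If the $Y_j$ are centered, we also have $E\|\sum\epsilon_jY_j\|\le2E\|\sum Y_j\|$. Deleting terms from a sum with random signs does not increase its expected norm.

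We measure the size of $\mathbf F$ by a concave nondecreasing function $R$ with $R(0)=0$ such that

$$E\Big\|\sum_{i=1}^m\epsilon_i\psi(x_i)\Big\|\le R(m)\qquad\text{for all }m\text{ and }x_1,\dots,x_m. \tag{2.2}$$

We may assume $R(u)\le Mu$. For $r<1$ our condition is

$$\omega(0)<\infty,\qquad\text{where }\ \omega(v)=\int_v^\infty R(u)\,u^{-1-1/p}\,du. \tag{2.3}$$

It implies $R(u)=o(u^{1/p})$ as $u\to\infty$.

We say that $\mathbf F$ is of *V-C type* if, for some $w$, its covering numbers in $L^2(Q)$ at radius $\delta\le1$ are at most $C\delta^{-w}$ for every probability measure $Q$. Bounded V-C subgraph classes are of this type. By Dudley's entropy bound one may then take $R(u)\le C\sqrt u$, so (2.3) holds for every $r<1$. The same bound gives (2.3) when the logarithm of these covering numbers is at most $C\delta^{-w}$ with $w<p/r$. For these facts see van der Vaart and Wellner (1996).

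**2.3 DEFINITION.** Let $\nu$ be a measure on pairs $(t,Q)$, where $t>0$ and $Q$ is a probability measure on $\mathcal X$. It is *admissible* if, for some $K\ge1$, it is carried by $\{1/K\le t\le K\}$ and satisfies $\int tQ\,d\nu\le KP$, and if

$$\int(t-u)_+\,d\nu\le cu^{-r}\qquad\text{for all }u>0. \tag{2.4}$$

Such a measure is finite. If $\Pi$ is a Poisson process with intensity $\nu$, we put

$$Z_\nu=\sum_{(t,Q)\in\Pi}t(Q-P)-\int t(Q-P)\,d\nu .$$

One should think of $t$ as the scaled length of a cluster and of $Q$ as the distribution of the observations in it.

For random elements of $\ell^\infty(\mathbf F)$, let $d(Y,Y')$ be the infimum of $E\|Y-Y'\|$ over all couplings. Thinning the Poisson process gives

$$d(Z_\nu,Z_{\theta\nu})\le2M(1-\theta)\int t\,d\nu,\qquad0\le\theta\le1. \tag{2.5}$$

## 3. Limit theorems: The main results

The first theorem describes the asymptotic laws when $r<1$. The second treats $r=1$, and the third gives tails and moments in both cases.

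**3.1 THEOREM (Asymptotic laws).** *Let $0<r<1$ and assume* (2.2) *and* (2.3).

(i) *For every $\underline X\in\mathcal M$,*

$$\inf_{\nu\ \mathrm{admissible}}d\big(n^{r/p}(P_n-P),Z_\nu\big)\to0\qquad\text{as }n\to\infty.$$

(ii) *For every sequence $(\nu_j)$ of admissible measures there are $\underline X\in\mathcal M_0$ and $n_j\to\infty$ such that*

$$d\big(n_j^{r/p}(P_{n_j}-P),Z_{\nu_j}\big)\to0\qquad\text{as }j\to\infty.$$

**3.2 COROLLARY (Best constant).** *Under the same assumptions, for every measurable Lipschitz function $\Phi$ on $\ell^\infty(\mathbf F)$,*

$$\max_{\underline X\in\mathcal M}\ \limsup_{n\to\infty}E\Phi\big(n^{r/p}(P_n-P)\big)=\sup_{\nu\ \mathrm{admissible}}E\Phi(Z_\nu)<\infty,$$

*and the maximum is attained in $\mathcal M_0$. In particular,*

$$\max_{\underline X\in\mathcal M}\ \limsup_{n\to\infty}n^{r/p}E\|P_n-P\|=c^{1/p}\kappa_r,$$

*where $\kappa_r\in(0,\infty)$ is the supremum of $E\|Z_\nu\|$ over the measures that are admissible for $c=1$.*

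For one function the description is fully explicit.

**3.3 COROLLARY.** *Let $0<r<1$. Let $f$ be bounded with $Pf=0$, essential supremum $M_+>0$ and essential infimum $-M_-$. Put $\gamma(y)=\max(y/M_+,-y/M_-)$. A law is a subsequential limit in distribution of $n^{-1/p}\sum_{i\le n}f(X_i)$ for some $\underline X\in\mathcal M$ if and only if its characteristic function is*

$$\lambda\mapsto\exp\int(e^{i\lambda y}-1-i\lambda y)\,\Lambda(dy)$$

*for a measure $\Lambda$ on $\mathbb R\setminus\{0\}$ satisfying*

$$\int(\gamma(y)-u)_+\,\Lambda(dy)\le cu^{-r}\qquad\text{for all }u>0. \tag{3.1}$$

*The same holds with $\mathcal M_0$ in place of $\mathcal M$.*

Let $G_Q$ be the centered Gaussian process on $\mathbf F$ with covariance $Q[(f-Pf)(g-Pg)]$. Put $\kappa_1=\sup_{Q\ll P}E\|G_Q\|$, the supremum being over probability measures. It is finite for classes of V-C type by Dudley's bound.

**3.4 THEOREM (The critical rate).** *Let $r=1$ and let $\mathbf F$ be of V-C type. Then*

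$$\sup_{\underline X\in\mathcal M}\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,E\|P_n-P\|=\sup_{\underline X\in\mathcal M_0}\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\,E\|P_n-P\|=\sqrt c\,\kappa_1 .$$

*If $P$ is uniform on $[0,1]$ and $\mathbf F$ consists of the indicators of $[0,t]$ with $t$ rational, then $\kappa_1=\sqrt{\pi/2}$.*

The last theorem needs neither β-mixing nor an entropy condition. It converts a rate in probability into exact bounds.

**3.5 THEOREM (Tails and moments).** *Let $0<r\le1$. In* (i) *and* (ii)*, assume* (2.1) *and $\|S_n\|=O_{\mathbf P}(u_n)$ for a nondecreasing sequence $u_n\ge n^{1/p}$.*

(i) *If $x_n=o(n)$ and $u_n\log^2(2u_n^p/n)=o(x_n)$, then*

$$\limsup_{n\to\infty}\frac{x_n^p}{n}\,\mathbf P(\|S_n\|>x_n)\le cM^p\,\frac{p^p}{r^r}. \tag{3.2}$$

(ii) *If $q>p$ and $u_n=o(n^{1-r/q})$, then*

$$\limsup_{n\to\infty}n^rE\|P_n-P\|^q\le cM^q\,\frac{q(q-1)}{(q-p)(q-r)}. \tag{3.3}$$

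(iii) *For every $P$ and $\mathbf F$, and every sequence with $x_n/n^{1/p}\to\infty$ and $x_n=o(n)$, some $\underline X\in\mathcal M_0$ makes the left side of* (3.2) *at least equal to the right side. The same is true of* (3.3) *for every $q>p$.*

REMARKS. (i) Under the hypotheses of Corollary 3.2 of Yu (1994), one may take $u_n=n^{1/(1+s)}$ for any $s<r$. Given (2.1), the bound (3.2) then holds whenever $n^{1/p+\delta}\le x_n=o(n)$ for some $\delta>0$, and (3.3) holds for all $q>p$. If $r<1$ and (2.3) holds, one may take $u_n=n^{1/p}$ for every $\underline X\in\mathcal M$. For classes of V-C type, therefore, both constants are the exact maxima over $\mathcal M$ in these ranges.

(ii) The constant implicit in $\beta_k=O(k^{-r})$ does not enter any of the limits. For instance, if $r<1$, (2.3) holds, $\beta_k=O(k^{-r})$ and $\alpha_k=o(k^{-r})$, then letting $c\downarrow0$ gives $E\|P_n-P\|=o(n^{-r/p})$.

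(iii) Theorems 3.1 and 3.4 use distribution-free conditions on $\mathbf F$. We do not claim them under Yu's random entropy condition alone. For $r<1$ we have no closed form for $\kappa_r$.

## 4. Proofs

We first bound sums of independent blocks (Lemma 4.1). We then introduce the core of a block (Lemma 4.2) and deduce a tail bound (Lemma 4.3). Lemma 4.4 and the construction after it supply the extremal sequences.

Write $\Sigma(a,m)$ for a sum of $m$ independent copies of $S_a$.

**4.1 LEMMA.** *Under* (2.2),

$$d\big(\Sigma(2a,m),\Sigma(a,2m)\big)\le4\sum_{i=1}^aR(m\beta_i). \tag{4.1}$$

*If moreover $r<1$, $\beta_k=O(k^{-r})$ and* (2.3) *holds, then*

$$E\|\Sigma(a,m)\|\le C(am)^{1/p}\,\omega(ma^{-r})\quad\text{when }a\text{ is a power of }2, \tag{4.2}$$

$$E\|\Sigma(a,m)\|\le C(am)^{1/p}\quad\text{for all }a. \tag{4.3}$$

PROOF. With the coupling of Lemma 2.2(ii),

$$S_{(-a,a]}=S_{(-a,0]}+\sum_{i=1}^a\psi(X_i^*)+\sum_{i=1}^a\big(\psi(X_i)-\psi(X_i^*)\big).$$

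The first two terms are independent copies of $S_a$. Take $m$ independent copies of this identity. For fixed $i$, the $m$ differences are centered, and they vanish except for a random number $N_i$ of them, with $EN_i\le m\beta_i$. By symmetrization and (2.2), their sum has expected norm at most $4ER(N_i)\le4R(m\beta_i)$. This proves (4.1).

By concavity, $R(m\beta_i)\le C(a/i)^rR(ma^{-r})$ for $i\le a$. Since $r<1$, the right side of (4.1) is at most $CaR(ma^{-r})$. Put $N=am$, halve the block length repeatedly, and use $E\|\Sigma(1,N)\|\le2R(N)$. This gives

$$E\|\Sigma(a,m)\|\le C\sum_{a'=1,2,4,\dots,a}a'R(Na'^{-p}).$$

With $u=Na'^{-p}$, the general term is

$$N^{1/p}u^{-1/p}R(u)\le CN^{1/p}\int_u^{2^pu}R(v)v^{-1-1/p}\,dv.$$

These intervals do not overlap and lie above $ma^{-r}$, which proves (4.2). Splitting a block according to the binary expansion of its length gives (4.3). □

For an interval $I$, let $T_I$ be the maximum of $\|S_{I'}\|$ over the subintervals $I'$ of $I$. Put $H_n(y)=\mathbf P(T_{[1,n]}>y)$. Given a level $y$, define

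$$\sigma=\min\{j\le n:T_{[1,j]}>y\},\qquad\tau=\max\{j\ge1:T_{[j,n]}>y\},$$

with $\sigma=n+1$ and $\tau=0$ if $T_{[1,n]}\le y$. The *core* of $[1,n]$ at level $y$ is $J=[\sigma,\tau]$. It is empty when $\sigma>\tau$.

**4.2 LEMMA.** *For every interval $I\subset[1,n]$ we have $\|S_I-S_{I\cap J}\|\le2y$. Hence $T_{[1,n]}\le2y+M|J|$. For positive integers $k$ and $l$,*

$$E(|J|-k)_+\le(n-k)_+\big(\alpha_k+H_n(y)^2\big), \tag{4.4}$$

$$\mathbf P(|J|\ge k+l)\le\lceil n/l\rceil\,\alpha_k+H_n(y)^2. \tag{4.5}$$

PROOF. The set $I\setminus J$ is a disjoint union of a subinterval of $[1,\sigma)$ and a subinterval of $(\tau,n]$. Each contributes at most $y$ in norm.

The event $\{\sigma\le i\}$ depends on $X_1,\dots,X_i$, and $\{\tau\ge i+k\}$ depends on $X_{i+k},\dots,X_n$. Each has probability at most $H_n(y)$. Thus (4.4) follows from the identity

$$(|J|-k)_+=\sum_{i=1}^{n-k}\mathbf 1\{\sigma\le i,\ \tau\ge i+k\}.$$

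For (4.5), let $I_j=((j-1)l,jl]\cap[1,n]$. If $\sigma\in I_j$ and $|J|\ge k+l$, then $\tau\ge jl+k$. The probability of this is at most $\mathbf P(\sigma\in I_j)H_n(y)+\alpha_k$. Now sum over $j$. □

**4.3 LEMMA.** *Suppose that $\alpha_k=O(k^{-r})$ and $\|S_n\|=O_{\mathbf P}(u_n)$, where $u_n\ge n^{1/p}$ is nondecreasing. Then for all $n\ge1$ and $y>0$,*

$$H_n(y)\le2\exp\big(-\sqrt{y/(Cu_n)}\big)+Cny^{-p}. \tag{4.6}$$

*In particular, $H_n(y)\le Cny^{-p}$ if $u_n=n^{1/p}$.*

PROOF. We start with Ottaviani's argument. Let $y\ge2M$, $k=\lfloor y/(2M)\rfloor$ and $\theta=\max_{j\le n}\mathbf P(\|S_j\|>y)$. Suppose that the first $j\le n$ with $\|S_j\|>3y$ lies in $((i-1)k,ik]$ and that $\|S_{((i+1)k,n]}\|\le y$. Then $\|S_n\|>y$. Summing over $i$ gives

$$\theta\ge(1-\theta)\,\mathbf P\Big(\max_{j\le n}\|S_j\|>3y\Big)-\lceil n/k\rceil\alpha_k .$$

Take $y=Ku_n$. As $K\to\infty$, both $\theta$ and $\lceil n/k\rceil\alpha_k$ tend to zero uniformly in $n$. Since $T_{[1,n]}\le2\max_{j\le n}\|S_j\|$, we conclude that $\sup_nH_n(Ku_n)\to0$.

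Next apply (4.5) with $k=l=\lfloor y/M\rfloor$. For $y\ge M$ it gives

$$H_n(4y)\le H_n(y)^2+C_1ny^{-p};$$

note that the left side vanishes if $k>n$. Put $y_i=4^iKu_n$, $z_i=C_1ny_i^{-p}$ and $A=2\cdot4^p$. Choose $K\ge M$ so large that $H_n(y_0)\le1/(2e)$ and $z_0\le1/(2A^2)$ for all $n$. If $H_n(y_i)\le\frac12e^{-2^i}+Az_i$, then

$$H_n(y_{i+1})\le\tfrac12e^{-2^{i+1}}+2A^2z_i^2+z_i\le\tfrac12e^{-2^{i+1}}+Az_{i+1}.$$

Induction and the monotonicity of $H_n$ give (4.6) for $y\ge y_0$. For $y<y_0$ the bound is trivial if $C\ge4K$. □

We now construct stationary sequences. Let $\rho$ be a measure on pairs $(\ell,Q)$, with $\ell$ a positive integer, such that $\int\ell Q\,d\rho\le P/2$. Take a Poisson process of triples $(s,\ell,Q)$ whose intensity is counting measure on $\mathbb Z$ times $\rho$. Each triple is a *cluster*. It covers the sites of $[s,s+\ell)$ and carries at these sites independent *letters* with law $Q$.

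Every site is covered by finitely many clusters. If site $i$ is covered, let $X_i$ be the letter of the longest cluster covering it, ties being broken by independent uniform labels attached to the clusters. Otherwise let $X_i$ be a *background* letter. The background letters are iid and independent of the clusters.

**4.4 LEMMA.** *The background law can be chosen so that $\underline X$ has marginal law $P$. The sequence is stationary, and*

$$\beta_k\le2\pi_k,\qquad\text{where }\ \pi_k=\int(\ell-k)_+\,d\rho.$$

PROOF. The measure $\mu=\mathbf P(0\text{ is covered},X_0\in\cdot)$ satisfies $\mu\le\int\ell Q\,d\rho\le P/2$. Take the background law proportional to $P-\mu$.

The past $(X_i)_{i\le0}$ and the future $(X_i)_{i\ge k}$ share only the clusters that cover both $0$ and $k$. Their number is Poisson with mean $\pi_k$. Rebuild the future using an independent copy of these clusters. The new future is independent of the past, and it equals the old one unless one of the two collections is nonempty. □

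**The multiscale sequence.** Let $\nu_j$ be admissible, with constant $K_j$ in Definition 2.3, and put $\theta_j=1-1/((j+1)K_j)$. We choose integers $n_j$ one after another, together with scales $L_j$. In each application, $L_j$ is a specified function of $n_j$ that tends to infinity with $n_j$. Let $\rho_j$ be the image of $\theta_jL_j^{-p}\nu_j$ under $(t,Q)\mapsto(\lfloor tL_j\rfloor,Q)$, and let $\rho=\sum_j\rho_j$. The clusters coming from $\rho_j$ are said to have *level* $j$.

With $w_j=K_jL_j^{-r}$ we have $\int\ell Q\,d\rho_j\le w_jP$. Put $D_1=1$ and $D_j=\lceil\max_{i<j}K_iL_i\rceil$ for $j>1$. If $n_j$ grows fast enough, then $\sum_jw_j\le1/2$, $L_j/K_j\ge D_j+1$ and

$$\sum_{i>j}w_i\le\min\big\{w_j,\ n_j^{-2},\ (1-\theta_j)c(K_jL_j)^{-r}\big\}. \tag{4.7}$$

In particular, clusters of higher level are longer.

The resulting sequence belongs to $\mathcal M_0$. Indeed, given $k$, let $j$ be the first index with $k<K_jL_j$. Lower levels contribute nothing to $\pi_k$. By (2.4), level $j$ contributes at most

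$$\theta_jL_j^{-r}\int(t-k/L_j)_+\,d\nu_j\le\theta_jck^{-r}.$$

By (4.7), higher levels contribute at most $(1-\theta_j)ck^{-r}$.

Let $\underline X^j$ be the sequence built from the background and the levels below $j$. It is independent of the other levels. Since $\mathbf P(X_0^j\ne X_0)\le2w_j$, the mean $e_j=E\psi(X_0^j)$ satisfies $\|e_j\|\le4Mw_j$. Within a residue class modulo $D_j$ the terms of $\underline X^j$ are independent. Hence, for every finite set $I$ and every $f\in\mathbf F$,

$$E\Big\|\sum_{i\in I}\big(\psi(X_i^j)-e_j\big)\Big\|\le2D_jR(|I|), \tag{4.8}$$

$$E\Big|\sum_{i\in I}\big(f(X_i^j)-Pf\big)\Big|\le D_jM\sqrt{|I|}+4Mw_j|I|. \tag{4.9}$$

Whenever we use this construction, $o(\cdot)$ refers to $n_j\to\infty$ with $j$ and the earlier choices fixed. The estimates are uniform over all later choices that obey (4.7). They can therefore be made as accurate as we wish at each stage.

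PROOF OF THEOREM 3.1(i). Put $b=n^{1/p}$, so that $n=b^{1+r}$ and $n^{r/p}(P_n-P)=S_n/b$. By (4.3) and Lemma 4.3,

$$H_\ell(y)\le C\ell y^{-p}\qquad\text{for all }\ell\text{ and }y. \tag{4.10}$$

Fix $K\ge1$ and $\delta,\eta,\zeta\in(0,1)$ with $\zeta<\eta/2$. The constants $C$ will not depend on these four parameters, but the $O$ and $o$ terms may. Let $a$ be the power of 2 in $(\delta b/2,\delta b]$. Let $\ell$ be the least multiple of $2a$ that is at least $Kb$, so that $\ell\le3Kb$. Put $g=\lceil K^{1/2}b\rceil$ and $m=\lfloor n/(\ell+g)\rfloor$.

*Step 1: Independent blocks.* Divide $[1,n]$ into $m$ blocks of length $\ell$, alternating with $m$ gaps of length $g$, and a remainder. By (4.3) the remainder has expected norm $o(b)$. By Lemma 2.2(i) and (4.3), the sum over the gaps has expected norm at most $2Mgm\beta_\ell+C(gm)^{1/p}$. Replacing the blocks by independent ones costs at most $2M\ell m\beta_g$. Since $\ell m\le n$ and $gm\le2K^{-1/2}n$,

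$$d\Big(S_n,\sum_{j=1}^mW_j\Big)\le CK^{-r/4}b+o(b), \tag{4.11}$$

where the $W_j$ are the sums of independent blocks, each distributed as $W=S_\ell$. Let $A=\{\|W\|>\eta b\}$. A subscript $j$ will denote the corresponding object in block $j$.

*Step 2: Small block sums.* Cut a block into $\ell/a$ pieces of length $a$. Apply Lemma 2.2(i) separately to the odd and the even pieces. We obtain $\tilde W=W'+W''$, where $W'$ and $W''$ are each distributed as $\Sigma(a,\ell/(2a))$, and $\mathbf P(W\ne\tilde W)\le(\ell/a)\beta_a$. Do this independently in all blocks.

A term $W_j\mathbf 1_{A_j^c}$ with $W_j\ne\tilde W_j$ has norm at most $\eta b$. The other terms equal $\tilde W_j$ or zero. Consequently

$$E\Big\|\sum_j\epsilon_jW_j\mathbf 1_{A_j^c}\Big\|\le E\Big\|\sum_j\epsilon_j\tilde W_j\Big\|+\eta b\,\frac na\,\beta_a\le4E\|\Sigma(a,\lfloor n/a\rfloor)\|+C\eta\delta^{-p}b.$$

Here we used that $E\|\Sigma(a,m)\|$ increases with $m$, by Jensen's inequality. Symmetrization and (4.2) now give

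$$E\Big\|\sum_j\big(W_j\mathbf 1_{A_j^c}-EW\mathbf 1_{A^c}\big)\Big\|\le Cb\big(\omega(\delta^{-p}/2)+\eta\delta^{-p}\big). \tag{4.12}$$

*Step 3: Large block sums.* By (4.10), $m\mathbf P(A)\le C\eta^{-p}$. Let $J$ be the core of the block at level $\zeta b$, and put $V=S_J\mathbf 1_A$. By Lemma 4.2, replacing each $W_j\mathbf 1_{A_j}$ by $V_j$ changes the centered sum by at most

$$4\zeta b\,m\mathbf P(A)\le C\zeta\eta^{-p}b \tag{4.13}$$

in expected norm.

On $A$, define $t=|J|/b$ and $Q=|J|^{-1}\sum_{i\in J}\delta_{X_i}$. Then $(\eta-2\zeta)/M\le t\le3K$ and $V=bt(Q-P)$. Let

$$\nu_n=m\,\mathbf P\big(A\cap\{(t,Q)\in\cdot\,\}\big).$$

A Bernoulli variable and a Poisson variable with the same mean $z$ can be coupled with expected absolute difference at most $z^2$. Applying this in each block gives

$$d\Big(b^{-1}\sum_j(V_j-EV),\,Z_{\nu_n}\Big)\le3KMm\,\mathbf P(A)^2=O(1/m)=o(1). \tag{4.14}$$

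*Step 4: Admissibility.* We have $\int tQ\,d\nu_n\le(m\ell/b)P$, and $\int t\,d\nu_n\le CK\eta^{-p}$. By the second bound there is $u_0>0$, independent of $n$, such that $\nu_n$ satisfies the inequality in (2.4) for $u\le u_0$. It is trivial for $u\ge3K$.

For $u_0\le u\le3K$, put $k=\lfloor ub\rfloor$. By (4.4), (4.10) and (2.1),

$$\int(t-u)_+\,d\nu_n\le\frac{m\ell}b\big(\alpha_k+H_\ell(\zeta b)^2\big)\le b^r\alpha_k+O(b^{-r})\le(1+o(1))\,cu^{-r},$$

uniformly in $u$. Hence $\theta_n\nu_n$ is admissible for suitable $\theta_n\le1$ with $\theta_n\to1$. By (2.5), $d(Z_{\nu_n},Z_{\theta_n\nu_n})\to0$.

Since $EW=0$, the estimates (4.11)–(4.14) combine to give

$$\limsup_{n\to\infty}\ \inf_\nu d(S_n/b,Z_\nu)\le C\big(K^{-r/4}+\omega(\delta^{-p}/2)+\eta\delta^{-p}+\zeta\eta^{-p}\big).$$

Choose $K$ large, and then $\delta$, $\eta$ and $\zeta$ small, in this order. □

PROOF OF THEOREM 3.1(ii). Use the multiscale sequence with $L_j=n_j^{1/p}$, and write $n=n_j$ and $L=L_j$. Let $Y$ be the sum of $\psi$ over all letters of the level $j$ clusters that start in $[1,n]$. Put

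$$\Delta=S_n-\sum_{i=1}^n\psi(X_i^j)-Y.$$

Since $ES_n=0$,

$$S_n=\sum_{i=1}^n\big(\psi(X_i^j)-e_j\big)+(Y-EY)+(\Delta-E\Delta). \tag{4.15}$$

By (4.8), the first sum has expected norm at most $2D_jR(n)=o(L)$.

Let $U$ be the set of sites of $[1,n]$ covered at level $j$. Then $\Delta$ equals $-\sum_{i\in U}\psi(X_i^j)$, apart from three errors:

- Sites covered at a higher level contribute $O(1/n)$ in expected norm, by (4.7).
- Sites covered more than once at level $j$ contribute $O(nw_j^2)=O(L^{1-r})$.
- Level $j$ clusters that cross an end of $[1,n]$ contribute $O(w_jK_jL)=O(L^{1-r})$.

The set $U$ is independent of $\underline X^j$, and $E|U|\le nw_j=K_jL$. By (4.8) and concavity,

$$E\Big\|\sum_{i\in U}\psi(X_i^j)\Big\|\le2D_jR(K_jL)+4Mw_jK_jL=o(L).$$

Thus $E\|\Delta\|=o(L)$.

Because $nL^{-p}=1$, the pairs $(t,Q)$ of the clusters that make up $Y$ form a Poisson process with intensity $\theta_j\nu_j$. The contribution of each such cluster differs from $Lt(Q-P)$ by at most $2R(K_jL)+M=o(L)$ in expected norm. Therefore (4.15) gives $d(S_n/L,Z_{\theta_j\nu_j})\le1/j$ if $n_j$ is large enough. By (2.5), $d(Z_{\theta_j\nu_j},Z_{\nu_j})\le2M/j$. □

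PROOF OF COROLLARY 3.2. Theorem 3.1(i) gives the upper bound. Apply part (ii) to a sequence $\nu_j$ along which $E\Phi(Z_{\nu_j})$ tends to the supremum. This shows that the bound is attained in $\mathcal M_0$, and (4.3) shows that it is finite. The map $t\mapsto c^{1/p}t$ carries the measures admissible for the constant 1 onto those admissible for $c$. Finally, $\kappa_r>0$ because $M>0$. □

PROOF OF COROLLARY 3.3. Condition (3.1) implies $\Lambda(\gamma>2u)\le cu^{-p}$. Hence

$$\int_{|y|\le u}y^2\,d\Lambda\le Cu^{2-p},\qquad\int_{|y|>u}|y|\,d\Lambda\le Cu^{-r}. \tag{4.16}$$

Every sequence of such measures therefore has a subsequence converging vaguely on $\mathbb R\setminus\{0\}$. The limit satisfies (3.1) by Fatou's lemma, and the characteristic functions converge by (4.16). So the laws described in the corollary form a weakly compact set. If $\nu$ is admissible, then $\gamma(tQf)\le t$ for $\nu$-almost all $(t,Q)$, so the law of $Z_\nu(f)$ belongs to this set. Necessity follows from Theorem 3.1(i).

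Conversely, let $\Lambda$ satisfy (3.1). Let $Q_j^\pm$ be $P$ conditioned on $\{\pm f>M_\pm-1/j\}$. Restrict $\Lambda$ to $\{1/j\le\gamma\le j\}$, and let $\nu_j$ be its image under $y\mapsto(\gamma(y),Q_j^{\operatorname{sign}y})$. These measures are admissible. Since $\gamma(y)Q_j^{\operatorname{sign}y}f=y(1+o(1))$ uniformly in $y$, (4.16) shows that $Z_{\nu_j}(f)$ converges to the required law. Apply Theorem 3.1(ii). □

PROOF OF THEOREM 3.4. Subtracting means preserves V-C type, so we assume $Pf=0$ for all $f\in\mathbf F$. Let $\underline X\in\mathcal M$ and $s_n=\sqrt{n\log n}$. Lemma 4.1, with $1/2$ in place of $r$, gives $E\|S_n\|\le Cn^{2/3}$. Lemma 4.3, with $r=1$, then gives

$$H_a(\eta a)=O(1/a)\qquad\text{for each fixed }\eta>0. \tag{4.17}$$

*Step 1: Independent blocks.* Let $a'$ and $a$ be the least powers of 2 that are at least $\sqrt n\log n$ and $\sqrt n/\log^2n$, respectively. Put $m'=\lfloor n/a'\rfloor$ and $m=m'a'/a$, so that $am\sim n$. Detaching blocks one at a time by Lemma 2.2(ii), we get

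$$d\big(S_n,\Sigma(a',m')\big)\le Ca'^{2/3}+2Mm'\sum_{i\le a'}\beta_i=O(\sqrt n).$$

By (4.1) with $R(u)\le C\sqrt u$, each halving of the block length costs $O(\sqrt n)$. There are $O(\log\log n)$ halvings from $a'$ to $a$. Writing $\Sigma=\Sigma(a,m)$, we obtain

$$d(S_n,\Sigma)=o(s_n). \tag{4.18}$$

*Step 2: Reduction to finitely many functions.* For bounded $h$, Lemma 2.2(ii) gives

$$|\operatorname{Cov}(h(X_0),h(X_i))|\le E\big[\big(h(X_0)^2+\tfrac12h(X_i)^2+\tfrac12h(X_i^*)^2\big)\mathbf 1\{X_i\ne X_i^*\}\big].$$

Hence, as in Viennet (1997), there is a measure $\mu\ge P$ of mass $|\mu|\le C\log n$ such that $\operatorname{Var}S_a(h)\le a\mu(h^2)$ for all such $h$.

For $l\ge1$, choose a $2^{-l}$-net of $\mathbf F$ in $L^2(\mu/|\mu|)$, contained in $\mathbf F$, with at most $e^{Cl}$ elements. Let $f_l$ be a point of this net nearest to $f$. The variable $\Sigma(f_{l+1}-f_l)$ is a sum of independent centered terms bounded by $2Ma$, with total variance at most $Cs_n^24^{-l}$. Bernstein's inequality and a union bound give

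$$E\sup_f|\Sigma(f_{l+1}-f_l)|\le C\big(s_n2^{-l}\sqrt l+al\big). \tag{4.19}$$

For $l=\lceil\log_2n\rceil$ and large $n$, the functions $f-f_l$ have second moment at most $1/n$ under $P$. We use Proposition 2.1 of Giné and Guillou (2001). For a bounded class of V-C type with $Ph^2\le v^2\le1/4$, and iid $Y_j$ with law $P$, it gives

$$E\sup_h\Big|\sum_{j\le m}(h(Y_j)-Ph)\Big|\le C\Big(\sqrt{mv^2\log(1/v)}+\log(1/v)\Big).$$

Grouping the observations by their position in the block expresses $\Sigma$ as a sum of $a$ such processes. Thus $E\sup_f|\Sigma(f-f_l)|\le Ca\log n$ for this $l$. Summing (4.19), and using $a\log^2n\le2\sqrt n$, we find for each fixed $l_0$ that

$$E\|\Sigma\|\le E\max_f|\Sigma(f_{l_0})|+Cs_n2^{-l_0}\sqrt{l_0}+o(s_n). \tag{4.20}$$

*Step 3: The covariance.* Let $h=\sum\lambda_ff$ be a finite combination with $\sum|\lambda_f|\le1$, and fix $\eta\in(0,1)$. Consider adjacent intervals $I=(-k,0]$ and $I'=[1,k]$. At level $\eta k$, let $\sigma$ be the first time defined for $I$ and $\tau$ the last time defined for $I'$, as in Lemma 4.2. Put

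$$V=\sum_{i\in I}h(X_i)\mathbf 1\{\sigma\le i\},\qquad V'=\sum_{j\in I'}h(X_j)\mathbf 1\{\tau\ge j\},$$

and let $U=S_I(h)-V$ and $U'=S_{I'}(h)-V'$. Then $|U|,|U'|\le\eta k$. The $i$th terms of $U$ and $V$ depend only on observations up to time $i$. The $j$th terms of $U'$ and $V'$ depend only on observations from time $j$ on.

Bounded variables $\xi,\xi'$ separated by a gap $g$ satisfy $|\operatorname{Cov}(\xi,\xi')|\le4\alpha_g\|\xi\|_\infty\|\xi'\|_\infty$. Apply this to the individual terms of $U$ when $j\le\eta k$, and to $U$ as a whole when $j>\eta k$. We get

$$|\operatorname{Cov}(U,S_{I'}(h))|\le C\sum_{j\le\eta k}\sum_{i\in I}\frac1{j-i}+C\eta k\sum_{\eta k<j\le k}\frac1j\le Ck\,\eta\log(e/\eta).$$

The same argument, with time reversed, gives this bound for $|\operatorname{Cov}(V,U')|$. By (4.17), $EV$ and $EV'$ are $O(1)$. Moreover, $EVV'\le\mu_k(h^2)$, where

$$\mu_k=\sum_{i\in I}\sum_{j\in I'}E\big[\tfrac12(\delta_{X_i}+\delta_{X_j})\mathbf 1\{\sigma\le i,\ \tau\ge j\}\big]\ll P.$$

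This measure does not depend on $h$. Its mass is at most

$$\sum_{i\in I}\sum_{j\in I'}\alpha_{j-i}+k^2H_k(\eta k)^2\le(2c\log2+o(1))\,k.$$

Now use the identity

$$\frac{\operatorname{Var}S_{2k}(h)}{2k}-\frac{\operatorname{Var}S_k(h)}k=\frac{\operatorname{Cov}(S_I(h),S_{I'}(h))}k,$$

and sum over $k=1,2,4,\dots,a/2$. Since $2\log a\sim\log n$, there is a probability measure $Q_n\ll P$ such that, uniformly in $h$,

$$s_n^{-2}\operatorname{Var}\Sigma(h)\le cQ_n(h^2)+C\eta\log(e/\eta)+o(1). \tag{4.21}$$

*Step 4: The upper bound.* The net in (4.20) has at most $N$ points, where $N$ depends only on $l_0$. On this net, $\Sigma/s_n$ is a sum of iid centered vectors of maximum norm at most $Ma/s_n\to0$. Its covariance matrix $\Gamma_n$ is bounded. Apply Lindeberg's theorem along subsequences on which $\Gamma_n$ converges. By uniform integrability, its expected maximum norm differs by $o(1)$ from that of a Gaussian vector with covariance $\Gamma_n$.

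By (4.21), $\Gamma_n$ is dominated, as a quadratic form, by the covariance of $\sqrt c\,G_{Q_n}$ plus $N(C\eta\log(e/\eta)+o(1))$ times the identity. Adding an independent centered vector does not decrease an expected norm. Letting $n\to\infty$ and then $\eta\to0$, we get

$$\limsup_{n\to\infty}s_n^{-1}E\max_f|\Sigma(f_{l_0})|\le\sqrt c\,\kappa_1.$$

The upper bound follows from (4.18) and (4.20) on letting $l_0\to\infty$.

*Step 5: The lower bound.* By truncation, $\kappa_1$ is the supremum of $E\max_{f\in\mathbf F'}|G_Q(f)|$ over finite $\mathbf F'\subset\mathbf F$ and over $Q$ with a bounded density relative to $P$. Fix such a pair.

In Lemma 4.4, let clusters of length $\ell\ge\ell_0$ start at each site at the rate

$$c\Big(\frac1{\ell-1}-\frac2\ell+\frac1{\ell+1}\Big).$$

Let all letters of a cluster equal a single point drawn from $Q$. If $\ell_0$ is large, the condition on $\rho$ holds. Summation by parts gives $\pi_k\le c/k$ for all $k\ge1$, with equality for $k\ge\ell_0$. So $\underline X\in\mathcal M_0$.

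Let $h$ be bounded with $Ph=0$, and condition on the number of clusters covering both $0$ and $k$. If there are none, $h(X_0)$ and $h(X_k)$ are independent, with conditional means $O(1/k)$. If there is exactly one, it supplies both $X_0$ and $X_k$ except with probability $O(1/k)$, since only a cluster of length greater than $k$ can override it. Two or more occur with probability $O(k^{-2})$. Hence

$$Eh(X_0)h(X_k)=cQ(h^2)/k+O(k^{-2}).$$

It follows that $s_n^{-2}\operatorname{Var}\Sigma(h)\to cQ(h^2)$. Lindeberg's theorem and (4.18) give

$$\liminf_{n\to\infty}s_n^{-1}E\|S_n\|\ge\sqrt c\,E\max_{f\in\mathbf F'}|G_Q(f)|.$$

*Step 6: The Kolmogorov statistic.* Let $B$ be Brownian motion and $F_Q$ the distribution function of $Q$. We may take

$$G_Q(t)=B(F_Q(t))-tB(1)=\int_0^1\big[B(F_Q(t))-\mathbf 1\{v<t\}B(1)\big]\,dv.$$

For fixed $v$, put $u=F_Q(v)$. The supremum over $t$ of the absolute value of the integrand is at most

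$$\max\Big\{\sup_{s\le u}|B(s)|,\ \sup_{u\le s\le1}|B(s)-B(1)|\Big\}.$$

By time reversal on $[u,1]$, replacing $B(1)$ by $B(u)$ does not change the law of this maximum. Condition on the path up to time $u$, and add a constant $z$ to $B(s)-B(u)$. The expected maximum is an even convex function of $z$, so its value at $z=0$ is at most its value at $z=B(u)$. Therefore

$$E\|G_Q\|\le E\sup_{s\le1}|B(s)|=\sqrt{\pi/2}.$$

Taking $Q$ uniform on $[0,\delta]$ and letting $\delta\to0$ shows that this bound is the supremum. □

PROOF OF THEOREM 3.5. (i) Fix $\eta\in(0,1/2)$, and take the core at level $\eta x_n$. The assumption on $x_n$ implies

$$\log(x_n^p/n)=p\log(x_n/u_n)+\log(u_n^p/n)=o\big(\sqrt{x_n/u_n}\big).$$

Hence (4.6) gives $H_n(\eta x_n)=O(nx_n^{-p})$, and $nx_n^{-p}\to0$. If $\|S_n\|>x_n$, then $|J|>L$, where $L=(1-2\eta)x_n/M$. Apply (4.5) with $k=\lfloor rL/p\rfloor$ and $l=\lfloor L/p\rfloor$. Since $L=o(n)$,

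$$\mathbf P(\|S_n\|>x_n)\le(1+o(1))\,c\,\frac{np}L\Big(\frac{rL}p\Big)^{-r}=(1+o(1))\,c\,\frac{p^p}{r^r}\,nL^{-p}.$$

Let $\eta\to0$.

(ii) Put $Y=\|S_n\|/(Mn)$, so that $Y\le1$ and

$$EY^q=q(q-1)\int_0^1t^{q-2}E(Y-t)_+\,dt. \tag{4.22}$$

Fix $0<2\eta<t<1$. Take the core at level $\eta Mn$, and put $k=\lfloor(t-2\eta)n\rfloor$. Then $(Y-t)_+\le(|J|-k)_+/n$, and $H_n(\eta Mn)=O(n^{-r})$ by (4.6). Using (4.4) and letting $\eta\to0$, we get

$$\limsup_{n\to\infty}n^rE(Y-t)_+\le c(1-t)t^{-r}.$$

By (4.6), the part of (4.22) with $t\le t_0$ is at most

$$Ct_0^{q-p}n^{-r}+C(u_n/n)^q=\big(Ct_0^{q-p}+o(1)\big)n^{-r}.$$

On $[t_0,1]$, Fatou's lemma for upper limits applies, because $E(Y-t)_+$ decreases in $t$. Letting $t_0\to0$ gives (3.3), since

$$\int_0^1t^{q-2-r}(1-t)\,dt=\frac1{(q-p)(q-r)}. \tag{4.23}$$

(iii) Choose $0<M_j\uparrow M$, functions $f_j\in\mathbf F$, and sets $A_j$ with $P(A_j)>0$, such that one of $\pm(f_j-Pf_j)$ is at least $M_j$ throughout $A_j$. Let $Q_j=P(\cdot\mid A_j)$. We use the multiscale sequence, with $Q=Q_j$ for all clusters of level $j$, and write $n=n_j$ and $L=L_j$.

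Suppose that no cluster of higher level meets $[1,n]$, and that exactly one cluster of level $j$ meets it, in $v$ sites. Conditionally on these clusters, (4.9) shows that

$$\|S_n\|\ge M_jv-\xi,\qquad\xi\ge0,\qquad E\xi\le D_jM\sqrt n+4Mnw_j. \tag{4.24}$$

In both cases below this bound on $E\xi$ is $o(L)$, and the expected number of level $j$ clusters meeting $[1,n]$ is $o(1)$. The higher levels are independent of level $j$ and meet $[1,n]$ with probability at most $1/n$.

For (3.2), let $\nu_j$ have mass $\lambda=cp^p/r^r$ at $(1,Q_j)$. It is admissible, because $\max_{0\le u\le1}u^r(1-u)=r^r/p^p$. Take $L=(1+1/j)x_n/M_j$. Then $L=o(n)$, $\sqrt n=o(L)$ and $nL^{-p}\to0$. The probability that exactly one level $j$ cluster meets $[1,n]$, and that it lies inside this interval, is $(1+o(1))\theta_j\lambda nL^{-p}$. By (4.24) and Markov's inequality,

$$\mathbf P(\|S_n\|>x_n)\ge(1-o(1))\,\theta_j(1+1/j)^{-p}\lambda M_j^p\,nx_n^{-p}.$$

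Choose each $n_j$ large and let $j\to\infty$.

For (3.3), put $\nu^*(dt)=crp\,t^{-2-r}\,dt$, so that $\int(t-u)_+\,d\nu^*=cu^{-r}$. Let $\nu_j$ be the restriction of $\nu^*$ to $[1/j,j]$, with $Q=Q_j$, and take $L=n$. Write $v(s,t)$ for the length of $[s,s+t]\cap[0,1]$. By (4.24), Jensen's inequality and convergence of Riemann sums,

$$n^rE\|P_n-P\|^q\ge\theta_jM_j^q\int_{1/j}^j\int_{\mathbb R}v(s,t)^q\,ds\,\nu^*(dt)-o(1).$$

For $0<u<1$ we have $\int(v(s,t)-u)_+\,ds=(1-u)(t-u)_+$. As $j\to\infty$, the double integral therefore increases to

$$q(q-1)\int_0^1u^{q-2}(1-u)\,cu^{-r}\,du.$$

By (4.23), this gives the constant in (3.3). □

## APPENDIX

**Measurability.** Since $\mathbf F$ is countable, $\mathbb R^{\mathbf F}$ is Polish in the product topology, and $\|\cdot\|$ is lower semicontinuous on it. Random elements of $\ell^\infty(\mathbf F)$, and the function $\Phi$ of Corollary 3.2, are measurable with respect to the product σ-field. Expectations of such elements are taken coordinatewise. Couplings can be glued on this Polish space, so $d$ satisfies the triangle inequality. The symmetrization inequalities extend from finite subclasses by monotone convergence.

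The probability measures on $\mathcal X$ form a standard Borel space, so the Poisson processes used above exist. The statements about $\|P_n-P\|$ also apply to any bounded class in which every function is a pointwise limit of a sequence from a fixed countable subclass. By dominated convergence, the two classes have the same supremum.
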